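\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\abs}{\operatorname{abs}}

\begin{document}

\title{D-Iteration on a changing graph: how often can the update equation be used?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
D-Iteration computes PageRank by diffusing fluid, and an update equation lets it continue when the graph changes. We show that it can diverge if the changes keep coming, unlike Power Iteration. With a Round-Robin scheduler it coincides with warm-started Gauss-Seidel. In that case, for damping $d$, leaving $\tau$ full rounds between updates keeps it bounded on every sequence of graphs if and only if $d^\tau\le 1-d$: twelve rounds for $d=0.85$. If each update alters the links of at most $s$ nodes, the error is uniformly bounded when $d^\tau(1+d+\dots+d^s)<1$, and can be exponential in the number $n$ of nodes when this quantity exceeds $1$. For the greedy and \texttt{DI-argmax} schedulers on weighted graphs with loops, the number of diffusions needed between updates has worst-case order $\frac{n}{1-d}\ln\frac1{1-d}$ as $d\to1$. Lastly, a deferred form of the update equation makes the Round-Robin scheduler stable at any update rate.
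\end{abstract}

\section{Introduction}

PageRank \cite{PBMW} is computed on graphs that keep changing, so one would like to maintain it with a single process that absorbs changes as they arrive. The D-Iteration (DI) of Hong, Huynh and Mathieu \cite{HHM} offers such a process. When the graph is modified, it injects a correcting amount of positive and negative fluid and goes on. The authors prove that the computation then converges to the new PageRank. They suggest repeating the operation under regular updates, and expect the negative fluid to be harmless.

Their theorem covers any finite number of updates, provided that one waits long enough after the last. It leaves a question open: \emph{how much diffusion is needed between updates that never stop?} For Power Iteration, one round is enough. Since DI is usually faster on a fixed graph, one might expect the same answer.

We show that the answer is different. An update can make the same importance count several times, and these excesses multiply. We find the exact threshold for the Round-Robin scheduler, and show that no scheduler fixed in advance improves it by more than two rounds. For the two adaptive schedulers of \cite{HHM}, we find its order as $d\to1$. We then remove the instability of the Round-Robin scheduler by changing the moment at which the correction is injected. All lower bounds are worst-case statements.

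Section~\ref{sec:challenge} sets up the problem and reviews earlier work. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:num} evaluates the thresholds for usual damping factors, and Section~\ref{sec:concl} lists what remains open.

\section{The tracking challenge}\label{sec:challenge}

\subsection{Definition}

Consider a weighted directed graph on a set $V$ of $n$ nodes, with loops allowed. The entry $P_{i,j}$ of its diffusion matrix is the share of the outgoing weight of $j$ carried by the link $j\to i$. Each column sums to $1$, or to $0$ for a dangling node. Given $0<d<1$ and a distribution $Z$, the PageRank is the solution of
\[
x=dPx+(1-d)Z .
\]
We write $|\cdot|$ for the $L_1$ norm, $\abs(\cdot)$ for the entrywise absolute value and $e_i$ for the basis vectors. Note that $|x|\le1$. Our upper bounds hold for every $Z$. Our constructions use the uniform $Z$, and we put $z=(1-d)/n$.

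A \emph{stream} consists of matrices $P_0,P_1,\dots$ on $V$ and times $0=k_0<k_1<\cdots$, counted in elementary diffusions. Update number $u$ replaces $P_{u-1}$ by $P_u$ just after diffusion $k_u$. The stream has \emph{spacing} $b$ if $k_{u+1}-k_u\ge b$ for all $u$. It has \emph{width} $s$ if each update changes at most $s$ columns. A \emph{round} is $n$ diffusions. We write $x_u$ for the PageRank of $P_u$, with $x_{-1}=0$.

\subsection{Power Iteration}

The map $y\mapsto dPy+(1-d)Z$ contracts the $L_1$ distance by $d$, whatever $P$ is. With one iteration per update, starting from $0$, the error after processing $P_N$ is therefore at most
\[
\sum_{u=0}^N d^{N-u+1}|x_u-x_{u-1}| .
\]
This is the kind of guarantee that we look for.

\subsection{D-Iteration and Gauss-Seidel}

DI \cite{HHM} maintains a history $H$, initially $0$, and a fluid $F$, initially $(1-d)Z$. A \emph{diffusion} at $i$, with $f=F(i)$, adds $fe_i$ to $H$ and $dfPe_i-fe_i$ to $F$. When $P$ becomes $P'$, the \emph{update equation} keeps $H$ and sets
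\begin{equation}\label{eq:update}
F\leftarrow F+d(P'-P)H .
\end{equation}
Both operations preserve the identity
\begin{equation}\label{eq:inv}
F=(1-d)Z+dPH-H=(I-dP)(x-H),
\end{equation}
where $P$ and $x$ refer to the current graph. A diffusion at $i$ thus amounts to
\begin{equation}\label{eq:pull}
H(i)\leftarrow(1-d)Z(i)+d(PH)(i).
\end{equation}
In particular $H\ge0$. The error $E=H-x$ obeys $E(i)\leftarrow d(PE)(i)$, and $|E|\ge|H|-1$.

Three schedulers appear in \cite{HHM}. Since \eqref{eq:update} creates negative fluid, we apply the last two to absolute values.
\begin{itemize}
\item \texttt{DI-cyc} repeats a fixed order of the nodes. By \eqref{eq:pull}, it is exactly Gauss-Seidel, warm-started after each update.
\item \texttt{DI-argmax} scans the nodes cyclically and selects the next one such that $|F(i)|\ge|F|/n$.
\item The \emph{greedy} scheduler selects the first node that maximizes $|F(i)|$.
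\end{itemize}

We will use one classical estimate from the theory of asynchronous iterations \cite{CM,BT}. Fix $P$ and start from an error $E$. After $\tau\ge0$ successive intervals, in each of which every node is selected, any later error $E'$ satisfies
\begin{equation}\label{eq:box}
|E'|\le\frac{d^\tau}{1-d}\,|E| .
\end{equation}
Indeed, let $v_l=\sum_{m\ge l}(dP)^m\abs(E)$. Initially $\abs(E)\le v_0$. While the error is dominated by $v_l$, a diffusion at $i$ bounds its $i$-th entry by $v_{l+1}(i)\le v_l(i)$. Hence $\abs(E')\le v_\tau$.

\subsection{Other approaches}

Correcting a residual after a change of the graph goes back at least to McSherry \cite{McS}. Ohsaka et al.~\cite{OMK} and Zhang et al.~\cite{ZLG} analyze dynamic push algorithms of this type. Jayaram et al.~\cite{JLMOS} give upper and lower bounds on the cost of maintaining PageRank, including a lower bound for push. In these three analyses, accuracy is restored before the next change is accepted, and the question is the running time. Here the work between changes is limited, and the question is the error. Bahmani et al.~\cite{BKMU} limit a different resource, the number of nodes that can be crawled.

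The closest tracking result that we know is due to Bernstein and Dall'Anese \cite{BD}. It covers asynchronous iterations of changing maps that all contract the maximum norm, or that contract the Euclidean norm strongly enough. Each PageRank map contracts a weighted maximum norm, but the weights depend on the graph, so their result does not apply to general streams.

In control theory, it is well known that switching between stable systems can be unstable, and that a long enough \emph{dwell time} prevents this \cite{Lib}. Static bounds, such as \eqref{eq:box} or the residual bounds of \cite{HHM,FS}, give sufficient dwell times in the usual way. To our knowledge, the matching lower bounds, the exact dependence on the width and the guarantee for the deferred equation are new.

\section{D-Iteration under repeated updates}\label{sec:main}

\subsection{A first example}\label{sec:example}

Start from the path $1\to2\to\dots\to n$ and diffuse at $1,2,\dots,n$. Just before diffusion $k\ge3$, insert the link $k-2\to k$. By \eqref{eq:pull}, $H(1)=z$, $H(2)=(1+d)z$ and
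\[
H(k)=z+dH(k-1)+\tfrac d2H(k-2).
\]
By induction these values increase, and $H(k)\ge z\xi^{k-1}$, where $\xi$ is the positive root of $\xi^2=d\xi+d/2$. We have $\xi>1$ when $d>2/3$.

All three schedulers make these choices. Just before diffusion $k\ge2$, the fluid at $k$ is the value that $H(k)$ is about to take. Later nodes hold $z$, node $1$ holds $0$, and a node $1<j<k$ holds $-\frac d2H(j-1)$. So $k$ is both the next node of the scan and the one with the largest absolute fluid.

For $d=0.85$ and $n=200$, the last history exceeds $10^{12}$. Yet the graph is acyclic, its out-degrees are at most $2$, and no link is ever removed. The cause is that $k+1$ reads all of $H(k)$, after which $k+2$ reads half of it again.

\subsection{Stability}

For integers $\tau,s\ge1$, define
\[
\gamma(\tau,s)=d^\tau(1+d+\dots+d^s).
\]

\begin{theorem}\label{thm:upper}
Run \texttt{DI-cyc} on a stream of spacing $\tau n$ and width $s$, and let $\gamma=\gamma(\tau,s)$. Just before update $N+1$,
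\[
|H-x_N|\le\frac{d^\tau}{1-d}\sum_{u=0}^N\gamma^{N-u}|x_u-x_{u-1}| .
\]
If $\gamma<1$, the error is bounded at all times by a function of $d$, $\tau$ and $s$ only.
\end{theorem}

Updates may fall in the middle of a round. The proof counts only the part of each entry that will still be read before it is overwritten.

\begin{proof}
At a given time, number the nodes so that the next ones to be selected are $1,\dots,n$. Write $P=L+U$, with $L$ strictly lower triangular and $U$ upper triangular, and set
\[
\omega_j=\sum_{i\le j}P_{i,j},\qquad \Phi=\sum_j\omega_j|E(j)| .
\]

\emph{One diffusion does not increase $\Phi$.} After it, node $1$ is last in the order. The weight of each $j\ne1$ drops by $P_{1,j}$, and the weight of node $1$ goes from $P_{1,1}$ to at most $1$. With $m=\sum_jP_{1,j}|E(j)|$, the new $|E(1)|$ is at most $dm$. The new potential is thus at most $\Phi-m+dm$.

\emph{One round.} Suppose that $n$ diffusions turn $E$ into $E'$. We claim that for every set $S$ of at most $p$ nodes,
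\begin{equation}\label{eq:key}
\sum_{j\in S}|E'(j)|+\sum_{j\notin S}\omega_j|E'(j)|\le(d+d^2+\dots+d^{p+1})\,\Phi ,
\end{equation}
where $\Phi$ is taken at the start of the round. We have $E'=dLE'+dUE$, so
\[
\abs(E')\le\sum_{l\ge0}d^{l+1}L^lv,\qquad\text{where } v=U\abs(E)\text{ and }|v|=\Phi .
\]
We may assume $\Phi>0$. Start a random walk $X_0,X_1,\dots$ from the distribution $v/\Phi$. From $j$, it moves to $i>j$ with probability $P_{i,j}$, and otherwise it stops. It is at $j$ at step $l$ with probability $(L^lv)(j)/\Phi$, and it then stops with probability at least $\omega_j$.

The left side of \eqref{eq:key} is therefore at most $\Phi$ times the expected sum of $d^{l+1}$ over the steps $l$ at which the walk is in $S$ or stops. The walk is strictly increasing, so there are at most $p+1$ such steps. This proves \eqref{eq:key}. In particular, $S=\emptyset$ shows that a round multiplies $\Phi$ by at most $d$, and $S=V$ gives $|E'|\le d\Phi/(1-d)$.

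\emph{From one update to the next.} Let $\varphi_u$ be the potential at time $k_u$, for the matrix $P_u$ and the error $H-x_u$. Then $\varphi_0\le|x_0|$. At time $k_{u+1}-n$, the potential is at most $d^{\tau-1}\varphi_u$. Apply \eqref{eq:key} to the remaining round, with $S$ the set of columns changed by update $u+1$. The weights after that update are at most $1$ on $S$ and unchanged elsewhere. Hence
\[
\varphi_{u+1}\le\gamma\varphi_u+|x_{u+1}-x_u| .
\]
Taking $S=V$ instead gives $|H-x_u|\le d^\tau\varphi_u/(1-d)$ at time $k_{u+1}$. These two inequalities give the stated bound. Since $|x_u-x_{u-1}|\le2$, it is uniform when $\gamma<1$. Times between updates are covered by \eqref{eq:box} with no complete interval. \qed
\end{proof}

\subsection{Divergence}

The factor $\gamma$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\gamma=\gamma(\tau,s)$. For \texttt{DI-cyc}, there are streams of spacing $\tau n$, made of unweighted loopless graphs with out-degrees at most $1$, with the following properties.
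\begin{enumerate}
\item[(a)] For any $N$ and any $n\ge(N+1)\tau+Ns$, a stream of width $s$ with $N$ updates reaches $|H|\ge(1-d)\gamma^N/n$.
\item[(b)] If $\gamma>1$, then for every large enough $n$, an eventually periodic stream of width $2s$ makes $|H|$ tend to infinity exponentially fast.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $R=(N+1)\tau$. Name the first nodes of the Round-Robin order
\[
c_R,c_{R-1},\dots,c_1,\quad a_{1,1},\dots,a_{1,s},\quad\dots,\quad a_{N,1},\dots,a_{N,s}.
\]
The other nodes are isolated. The initial graph is the path $c_1\to\dots\to c_R$, except that for $1\le u\le N$ the link leaving $c_{u\tau}$ is replaced by the \emph{detour}
\[
c_{u\tau}\to a_{u,1}\to\dots\to a_{u,s}\to c_{u\tau+1}.
\]
Update $u$ takes place after round $u\tau$ and \emph{collapses} detour $u$: the $s$ nodes $c_{u\tau},a_{u,1},\dots,a_{u,s-1}$ are redirected to $c_{u\tau+1}$.

Let $h_r$ be the value of $H(c_r)$ after round $r$, so that $h_r\ge z$. In round $r+1$, node $c_{r+1}$ is selected before $c_r$ and before all nodes $a_{u,l}$. If no detour leaves $c_r$, then \eqref{eq:pull} gives
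\begin{equation}\label{eq:plain}
h_{r+1}\ge dh_r .
\end{equation}
If detour $u$ leaves $c_r$, round $r$ yields $H(a_{u,l})\ge d^lh_r$ for all $l$. After the update, $c_{r+1}$ reads all these values as well as $h_r$, so
\begin{equation}\label{eq:boost}
h_{r+1}\ge d(1+d+\dots+d^s)h_r .
\end{equation}
Thus $h_{(u+1)\tau}\ge\gamma h_{u\tau}$, and $h_R\ge z\gamma^N$.

(b) Choose $N\ge2$ with $d\gamma^N>1$. End the path at $c_{N\tau+1}$ and add the link $c_{N\tau+1}\to c_1$. For every $u\ge1$, update $u$ collapses detour $u$ and restores detour $u-1$, with indices taken modulo $N$. Each detour is intact in the round that fills it and collapsed in the next one, so \eqref{eq:plain} and \eqref{eq:boost} still hold. They give $h_{N\tau+1}\ge\gamma^Nh_1$.

Node $c_1$ is selected after $c_{N\tau+1}$, so $H(c_1)\ge d\gamma^Nh_1$ after round $N\tau+1$. The same argument applies to each later period of $N\tau$ rounds. \qed
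\end{proof}

\begin{corollary}\label{cor}
\texttt{DI-cyc} stays bounded for every $n$ and every stream of spacing $\tau n$ if and only if $d^\tau\le1-d$. For streams of spacing $\tau n$ and width $s$, its error is bounded uniformly in $n$ if $\gamma(\tau,s)<1$, and can reach $e^{\Omega(n)}$ if $\gamma(\tau,s)>1$.
\end{corollary}

\begin{proof}
As $s$ grows, $\gamma(\tau,s)$ increases strictly to $d^\tau/(1-d)$. If this limit is at most $1$, apply Theorem~\ref{thm:upper} with $s=n$. Otherwise apply Theorem~\ref{thm:lower}(b) with $s$ large. The second claim follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower}(a) with $N$ proportional to $n$. \qed
\end{proof}

Normalizing $H$ does not repair the estimate. In Theorem~\ref{thm:lower}(b), the number of non-isolated nodes does not depend on $n$. Their total PageRank is $O(1/n)$, so $|x_u-x_{u-1}|=O(1/n)$ for $u\ge1$, and Power Iteration eventually has error $O(1/n)$. In contrast, $H/|H|$ concentrates on these nodes, and its distance to the normalized PageRank is eventually $2-O(1/n)$.

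\subsection{Schedulers}

One may try to avoid the problem by alternating the direction of the rounds, or by selecting some nodes more often. This saves at most two rounds.

\begin{theorem}\label{thm:fixed}
Consider any diffusion sequence that is fixed in advance and selects every node infinitely often. Let $\sigma=\tau+2$ and suppose that $(N+1)\sigma+Ns\le n/(\tau+1)$. Some stream of spacing $\tau n$ and width $s$ reaches
\[
|H|\ge(1-d)\,\gamma(\tau+2,s)^N/n .
\]
\end{theorem}

\begin{proof}
We use the graph of Theorem~\ref{thm:lower}(a), with $\sigma$ in place of $\tau$, and choose its nodes according to the sequence. Let $t_0$ be a time by which all nodes have been selected, and let $C_1=V$. For $r=1,\dots,(N+1)\sigma$, proceed as follows.
\begin{itemize}
\item Let $t_r$ be the first time by which every node of $C_r$ has been selected after $t_{r-1}$. Let $c_r$ be the node selected at $t_r$. \emph{Period $r$} consists of the diffusions strictly between $t_{r-1}$ and $t_r$. It selects every node of $C_r$ except $c_r$.
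\item If $r=u\sigma$ with $u\le N$, sort $C_r\setminus\{c_r\}$ by time of last selection in period $r$, and let $a_{u,1},\dots,a_{u,s}$ be its first $s$ nodes. Collapse detour $u$ just after the last selection of $a_{u,s}$ in this period.
\item Obtain $C_{r+1}$ by removing from $C_r$ the nodes just named.
\end{itemize}
During period $r$, $H(c_r)$ has a constant value $h_r\ge z$, and $c_{r+1}$ is selected. This gives \eqref{eq:plain} when no detour leaves $c_r$. When detour $u$ does, the last selections of its nodes give $H(a_{u,l})\ge d^lh_r$. The last selection of $c_{r+1}$ in the period comes after them and after the update, which gives \eqref{eq:boost}. The bound on $|H|$ follows as before.

Finally, $t_r-t_{r-1}\ge|C_r|\ge n\tau/(\tau+1)$. There are $\tau+1$ such intervals before the first update and between consecutive updates, so the spacing is at least $\tau n$. \qed
\end{proof}

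Choosing nodes according to their fluid does not remove the problem either.

\begin{theorem}\label{thm:adaptive}
Let $\varepsilon=1-d$. For both \texttt{DI-argmax} and the greedy scheduler, on streams of unrestricted width, the following hold.
\begin{enumerate}
\item[(a)] If the spacing is $b>\frac n\varepsilon\ln\frac{1+d}{\varepsilon}$, the error stays bounded.
\item[(b)] If $d\ge0.8$ and $3$ divides $n$, then $|H|$ is unbounded on some stream of unweighted graphs with loops, of spacing $n/3$.
\item[(c)] If $d$ is close enough to $1$ and $3$ divides $n$, then $|H|$ is unbounded on some stream of weighted graphs with loops, of spacing $(\frac16-o(1))\frac n\varepsilon\ln\frac1\varepsilon$. Here $o(1)$ depends only on $d$ and vanishes as $d\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A diffusion at $i$ reduces $|F|$ by at least $\varepsilon|F(i)|\ge\varepsilon|F|/n$, as in \cite{HHM,FS}. By \eqref{eq:inv}, $\varepsilon|E|\le|F|\le(1+d)|E|$. Between two updates, the error is thus multiplied by at most $\frac{1+d}{\varepsilon}e^{-\varepsilon b/n}<1$. Each update adds at most $2$, and \eqref{eq:box} covers the intermediate times.

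\smallskip
For (b) and (c), the graph consists of $M=n/3$ disjoint copies of a graph on $\{1,2,3\}$. The nodes are ordered in three \emph{blocks}: the copies of $1$, then those of $2$, then those of $3$. A \emph{phase} is an interval with a fixed graph.

\smallskip
(b) Phase $k\ge1$ lasts $M$ diffusions. During it, all three nodes link to the \emph{target} $k\bmod 3$. Define $g_k=0$ for $k\le0$ and
\[
g_k=z+d(g_{k-1}+g_{k-2}+g_{k-3}).
\]
This sequence is non-decreasing and grows exponentially. We show by induction that phase $k$ selects the copies of the target in order, which gives them history $g_k$.

In phase $1$ all fluids start equal, so the first block is selected. At the start of phase $k\ge2$, the two other nodes hold $z-g_{k-1}$ and $z-g_{k-2}$, both at most $g_{k-1}$ in absolute value. The target holds
\[
g_k-g_{k-3}\ge z+dg_{k-1}+(2d-1)g_{k-2}>g_{k-1},
\]
because $g_{k-1}\le z+3dg_{k-2}$ and $3d(1-d)\le2d-1$. Selecting a target multiplies its fluid by $d$ and changes no other fluid. Both schedulers therefore go through the target block.

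\smallskip
(c) Set
\[
\kappa=10\sqrt\varepsilon,\qquad q=\lfloor\ln(2\kappa)/\ln d\rfloor,\qquad w=\lceil4/\varepsilon\rceil .
\]
For $d$ close to $1$ we have $\kappa\le1/3$, $q>w$ and $d^q\ge2\kappa$. Also $q-w=(\frac12-o(1))\frac1\varepsilon\ln\frac1\varepsilon$. We build a stream of spacing $(q-w)M$.

\emph{Reduction to one copy.} Suppose that a phase starts with all copies in the same state and, for \texttt{DI-argmax}, with the scan at the start of a block. Consider the run of the same scheduler on a single copy. Call $k$ \emph{synchronous} if, after $kM$ diffusions, every copy is in state number $k$ of this run. We claim that consecutive synchronous times differ by at most $w$.

For \texttt{DI-argmax}, a block below the average is skipped entirely. A block whose first node is selected is selected entirely, as the average does not increase. So every $k$ is synchronous.

For the greedy scheduler, each copy follows the single-copy run at its own pace. Let $\mu_k$ be the largest absolute fluid in state $k$. If $\mu_k<\mu_j$ for all $j<k$, no copy leaves state $k$ before all have reached it, so $k$ is synchronous. The estimate of (a) on three nodes gives $\mu_{k+w}\le3(1-\varepsilon/3)^w\mu_k<\mu_k$ whenever $\mu_k>0$. Such records are thus at most $w$ apart. If the fluid vanishes, all later times are synchronous. This proves the claim, and we now work on one copy.

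\emph{Invariant.} Each phase has a parameter $T\ge3/n$. At its start, the nodes can be named $a,b,c$ so that
\begin{equation}\label{eq:phase}
H(a),H(b),H(c)\le T,\qquad H(a)\ge\kappa T/2,\qquad H(b)\ge\kappa^2T/4 .
\end{equation}
To reach this state, start with $P=I$. Both schedulers then perform Round-Robin, and all histories equal $(1-d^r)/n$ after $r$ rounds. For large $r\ge q$, this gives \eqref{eq:phase} with $T=3/n$.

\emph{The graph of a phase.} Let $\theta=\kappa^2T/4=25\varepsilon T$, and let $\pi=(H(a),H(b),T)$ at the start of the phase. For $j\in\{a,b\}$, set
\[
P_{c,j}=\theta/\pi(j),\qquad P_{j,c}=\theta/T .
\]
Loops complete each column sum to $1$, which is possible since $\pi(j)\ge\theta$ and $2\theta\le T$. Then $P\pi=\pi$. The inequality $H\le\pi+x$ holds initially and is preserved by \eqref{eq:pull}. As $x$ has mass $3/n\le T$ on one copy, all histories stay at most $2T$.

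\emph{Node $c$ rises first.} Suppose that $a$ and $b$ have not yet been selected and that $H(c)<T/2$. Then
\[
PH-H=(-g,-g,2g),\qquad\text{where } g=\theta\,(1-H(c)/T)>\theta/2 .
\]
By \eqref{eq:inv}, $F(i)$ differs from $(PH-H)(i)$ by $z-\varepsilon(PH)(i)$. Since $z\le\varepsilon T$ and $0\le PH\le\pi$, this difference is at most $\varepsilon T<0.08g$ in absolute value. So $|F(a)|$ and $|F(b)|$ are at most $1.08g$, while the average absolute fluid exceeds $1.25g$. Only $c$ can be selected, and its history grows by more than $\theta/2$. Hence, at some finite time $k^*\ge0$, we have $H\ge\pi/2$.

\emph{The decay is slow.} If $H\ge\lambda\pi$ with $\lambda>0$, then $H\ge d\lambda\pi$ after any diffusion, by \eqref{eq:pull}. Thus $H\ge d^q\pi/2\ge\kappa\pi$ from time $k^*$ to time $k^*+q$. End the phase at a synchronous time in $(k^*+q-w,\,k^*+q]$. Then $H(c)\ge\kappa T$, $H(a)\ge\kappa^2T/2$, and all histories are at most $2T$. This is \eqref{eq:phase} for the parameter $2T$, with $(c,a,b)$ in place of $(a,b,c)$. The parameter doubles at each update, so $|H|$ is unbounded. \qed
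\end{proof}

A uniformly random scheduler behaves differently. If the node is drawn independently of the past and of the current matrix, \eqref{eq:pull} bounds the expected next value of $|H|$ by $(1-\frac{1-d}n)|H|+\frac{1-d}n$. So the expectation of $|H|$ never exceeds $1$. This is the averaging argument used for randomized relaxation on a fixed matrix \cite{FS}.

\subsection{Deferred update equation}

All the constructions above let one value of $H(j)$ be read through two versions of column $j$. For \texttt{DI-cyc}, this can be prevented.

The \emph{deferred} variant keeps its own copy $Q$ of the matrix and diffuses according to $Q$. Just after a diffusion at $j$, it applies \eqref{eq:update} to column $j$ alone:
\begin{equation}\label{eq:deferred}
F\leftarrow F+dH(j)\,(P-Q)e_j,\qquad Qe_j\leftarrow Pe_j ,
\end{equation}
where $P$ is the true current matrix. Let $H_r$ and $Q_r$ be the history and the copy after round $r$, and let $y_r$ be the PageRank of $Q_r$. We measure the change in round $r$ by
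\[
\Delta_r=|y_r-y_{r-1}|+\sum_jy_{r-1}(j)\,|(Q_r-Q_{r-1})e_j| .
\]

\begin{theorem}\label{thm:deferred}
On every stream, whatever its spacing and width, deferred \texttt{DI-cyc} satisfies, for all $R\ge1$,
\[
|H_R|\le\frac1{1-d},\qquad
|H_R-y_R|\le\frac1{1-d}\Big(d^R+\sum_{r=2}^Rd^{R-r+1}\Delta_r\Big).
\]
\end{theorem}

Three comments are in order.
\begin{itemize}
\item Each column of $Q_r$ is at most one round old. If updates occur only between rounds, $y_r$ is the true PageRank of the graph of round $r$.
\item Equation \eqref{eq:deferred} touches only the old and new links of a modified node, as \eqref{eq:update} does. On a fixed graph, the method is \texttt{DI-cyc} itself.
\item For Gauss-Seidel with updates between rounds, the rule says that the first round on a new graph should use the upper triangle of the \emph{old} matrix.
\end{itemize}

\begin{proof}
Write $Q_r=L_r+U_r$, with $L_r$ strictly lower triangular and $U_r$ upper triangular. When $i$ is selected in round $r$, exactly the columns $j<i$ have been refreshed in that round. By \eqref{eq:pull},
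\begin{equation}\label{eq:lag}
(I-dL_r)H_r=(1-d)Z+dU_{r-1}H_{r-1}.
\end{equation}
The matrix $(I-dL_r)^{-1}$ is non-negative, with $L_1$ operator norm at most $1/(1-d)$. The column sums of $Q_r$ give $\mathbf 1^{\!\top}U_r\le\mathbf 1^{\!\top}(I-dL_r)$, so $U_r(I-dL_r)^{-1}$ has norm at most $1$.

Let $v_r=(I-dL_r)H_r$, with $v_0=0$. By \eqref{eq:lag}, $|v_r|\le1-d+d|v_{r-1}|$. Hence $|v_r|\le1$, which gives the first bound.

Let $w_r=(I-dL_r)(H_r-y_r)$. Since $(I-dL_r)y_r=(1-d)Z+dU_ry_r$, we have $w_1=-dU_1y_1$ and, for $r\ge2$,
\[
w_r=dU_{r-1}(H_{r-1}-y_{r-1})+d(U_{r-1}-U_r)y_{r-1}+dU_r(y_{r-1}-y_r).
\]
Thus $|w_1|\le d$ and $|w_r|\le d|w_{r-1}|+d\Delta_r$. The second bound follows from $|H_R-y_R|\le|w_R|/(1-d)$. \qed
\end{proof}

\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates the formulas above; it does not report experiments. For \texttt{DI-cyc}, each entry is the exact threshold of Corollary~\ref{cor}: with one round less, the error can be exponential in $n$. For the adaptive schedulers, the entry is only the sufficient value of Theorem~\ref{thm:adaptive}(a).

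\begin{table}
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|cccc|c}
 & \multicolumn{4}{c|}{\texttt{DI-cyc}} & \texttt{DI-argmax}, greedy\\
$d$ & $s=1$ & $s=2$ & $s=5$ & any width & any width\\
\hline
$0.85$ & 4 & 6 & 9 & 12 & 17\\
$0.95$ & 14 & 21 & 33 & 59 & 74\\
$0.99$ & 69 & 109 & 176 & 459 & 530
\end{tabular}
\medskip
\caption{Rounds between updates that guarantee an error bounded uniformly in $n$}
\label{tab}
\end{table}

At $d=0.85$, redirecting a single link every three full rounds can already make the error of \texttt{DI-cyc} exponential in $n$. By Theorem~\ref{thm:fixed}, no fair sequence fixed in advance has a uniformly bounded error under unrestricted updates spaced nine rounds apart. The deferred variant needs no spacing.

\section{Conclusion}\label{sec:concl}

The update equation of D-Iteration is exact after each change, but its repeated use can be unstable. For Round-Robin diffusion, and hence for warm-started Gauss-Seidel, the threshold is governed by $d^\tau(1+d+\dots+d^s)$. Deferring each correction until its node is selected removes the restriction.

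We have not treated the critical case $\gamma(\tau,s)=1$ for bounded width. For \texttt{DI-argmax} and the greedy scheduler, our bounds match in order only as $d\to1$; at $d=0.85$ the threshold lies between a third of a round and seventeen rounds. It also remains to find a local correction, as cheap as \eqref{eq:deferred}, that makes these two schedulers stable at every update rate.

\end{document}
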